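# Near-critical simplicial cascades force latent geometry: rings from local seeds, manifolds from homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold cascades travel as wavefronts on simplicial complexes that were built on a manifold. We prove converse statements in which no geometry is assumed. For the simplicial threshold model of any order, a count of simplices gives a threshold $T_0$ above which small seeds die out. Locally sparse noise may be left out of this count, and for noisy ring complexes $T_0$ is the wavefront bifurcation found by Kılıç and Taylor. We study thresholds of at least $(1-\varepsilon)T_0$ for small $\varepsilon$, a regime suited to nearly degree-regular complexes. First, if most vertices have a neighborhood seed that spreads far, then the complex is a noisy ring complex, up to an explicit average error. This needs no symmetry assumption. Second, suppose that all vertices have sufficiently similar motif counts. If one seed no larger than $\varepsilon^{-a}$ neighborhoods spreads sufficiently far, then the vertices uniformly sample a closed Riemannian manifold of dimension at most $a+1$, and nearly all counted simplices at every vertex are short. Every closed connected manifold occurs, and the dimension bound is optimal for non-integer $a$.

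## I. Introduction

Cascades that need reinforcement from several neighbors are used to model social adoption and neuronal activity [1–3]. On networks with both short- and long-range edges, they can spread by wavefront propagation (WFP) or by the appearance of new clusters (ANC). When WFP dominates, activation times can be used to recover the manifold that underlies the network [4–6]. Kılıç and Taylor [1] extended this program to higher-order interactions with their simplicial threshold model (STM). They computed its bifurcations on noisy ring complexes and proposed using its cascades to assign a latent geometry to a general complex.

The theory in these works starts from a manifold and deduces the behavior of cascades. Applications need the opposite implication: given only a complex and its cascades, does a manifold exist? The analogous question for static data is under debate. Strong homogeneous clustering was argued to imply geometry in maximum-entropy ensembles [7], but clustering can also occur without geometry [8,9].

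Here we show that cascades close to the WFP bifurcation do imply geometry. The bifurcation formula of [1] turns out to be an upper bound for complexes with no spatial structure at all, extending Morris's bound of $1/2$ for graphs [10]. Our main results describe the complexes that nearly attain it. If neighborhood seeds do so from most vertices, the complex is a noisy ring (Theorem 1). If the complex is statistically homogeneous, one seed suffices to produce a closed manifold, and the size of that seed bounds the dimension (Theorems 2 and 3). The results hold for every interaction order and, to our knowledge, are new even for the pairwise Watts model.

The closest rigorous results concern graphs with exact symmetry. Following Gromov [11], finite vertex-transitive graphs of polynomial growth are known to be approximately nilpotent and to have tori as scaling limits [12,13]. Those with small separations are ring-like [14]. With less symmetry, circles and line segments have been obtained for graphs of nearly linear diameter [12,15]. These hypotheses exclude the noisy complexes of [1], which typically have no symmetries and have logarithmic diameter. Lovász and Szegedy [16] derived symmetry from motif counts for limits of dense graphs. We use their idea locally, in complexes of arbitrary degree, and then pass to a much larger scale, where the manifold emerges.

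## II. Results

### A. The simplicial threshold model without a given geometry

Let $X$ be a finite simplicial complex with vertex set $V$ and $N=|V|$. Let $d_x^k$ be the number of $k$-simplices containing $x$. Fix an order $\kappa$ and weights $\alpha_1,\dots,\alpha_\kappa\ge0$ with sum $1$, and assume that $d_x^k>0$ whenever $\alpha_k>0$.

A seed $S\subset V$ is active at time $0$. An inactive vertex $x$ becomes permanently active at the next step if
$$\sum_k\alpha_kf_x^k>T,$$
where $f_x^k$ is the fraction of $k$-simplices containing $x$ whose other vertices are all active. We write $q(t)$ for the number of active vertices at time $t$. The case $\kappa=2$, $\alpha=(1-\Delta,\Delta)$ is the one simulated in [1].

Give each $k$-simplex $\sigma$ the weight $w_\sigma=\alpha_k/\min_xd_x^k$, or $0$ if $\alpha_k=0$. Divide the simplices of dimensions $1,\dots,\kappa$ in any way into a *core* of positive total weight and *noise*. Define
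$$T_0=\max_x\sum_{\text{core }\sigma\ni x}\frac{w_\sigma}{|\sigma|},\qquad P(x,z)=\frac1{T_0}\sum_{\text{core }\sigma\ni x,z}\frac{w_\sigma}{|\sigma|(|\sigma|-1)},\qquad D=\frac1{\max P},\tag{1}$$
with $P(x,x)=0$. The matrix $P$ is symmetric and its row sums are at most $1$. The number $D\ge1$ is an effective degree. A pair with $P(x,z)>0$ is a *core edge*. We write
$$P(A,B)=\sum_{x\in A,\,z\in B}P(x,z),\qquad \partial A=|A|-P(A,A)\ \ge\ P(A,V\setminus A).$$

The noise is *$m$-diffuse* if
$$\sum_{\text{noise }\sigma\subset A}w_\sigma\le \frac{T_0|A|}{m}\qquad\text{whenever }|A|\le mD.$$
This condition involves no coordinates, and it always holds if every simplex is put in the core. With that choice, a degree-regular complex has $T_0=\sum_k\alpha_k/(k+1)$. For a regular graph with $\kappa=1$, we get $T_0=1/2$, and $D$ is the degree.

For the noisy ring complex of [1], take the geometric simplices as the core. With $K=d^{(G)}/2$, each vertex lies in $3\binom K2$ geometric triangles, so
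$$T_0=(1-\Delta)\frac{K}{d^1}+\frac{\Delta}{d^2}\binom K2,$$
where $d^k=\min_xd^k_x$. This is the critical threshold $T_0^{WFP}$ of [1].

### B. The wavefront bifurcation is a universal bound

List the activated vertices in order of activation, breaking ties arbitrarily. A *segment* is an initial part of this list. Put $\gamma=1/(2\kappa+2)$. Call an activated vertex $x\notin S$ *ordinary* if $P(x,E_x)\ge\gamma$, where $E_x$ is the set activated strictly before $x$. Otherwise call it *assisted*.

**Lemma 1.** *Suppose that the noise is $m$-diffuse, and let $A$ be a segment with $|A|\le mD$. Then*
$$T\,|A\setminus S|\le T_0\big(P(A,A)+|A|/m\big).\tag{2}$$
*If $T\ge(1-\varepsilon)T_0$ and $\varepsilon\le1/4$, then $A$ has at most $4|A|/m$ assisted vertices, and*
$$\partial A\le|S|+(\varepsilon+1/m)|A|.\tag{3}$$

In particular, let $T\ge(1+\varepsilon)T_0$ with $2/m\le\varepsilon\le1$. By (2), a cascade never exceeds $4|S|/\varepsilon$ vertices, provided this number is below $mD-1$. We now consider complexes on which small seeds spread just below $T_0$.

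### C. Neighborhood seeds force a ring

Call a seed *$s$-local at $v$* if $P(v,z)\ge1/(sD)$ for each of its vertices $z$. Such a seed has at most $sD$ vertices. On a regular graph with all edges in the core, the cluster seed of [1,4] is $1$-local. On noisy ring complexes with fixed $\Delta<1$ and fixed noise ratio, the geometric neighbors of $v$ form an $s$-local seed with bounded $s$.

**Theorem 1.** *Let $s\ge1$ and $0<\varepsilon\le1/4$, and suppose that the noise is $m$-diffuse with $m\ge128(\kappa+1)s/\varepsilon$. Suppose that all but $\delta N$ vertices have an $s$-local seed that activates at least $sD/\varepsilon$ vertices at a threshold $T\ge(1-\varepsilon)T_0$. Then $V$ can be arranged around a ring with unit spacing so that, for every $\ell>0$,*
$$\frac1N\sum_{\operatorname{dist}(x,z)\le\ell D}P(x,z)\ \ge\ 1-\delta-\frac{8s}{\ell}-\frac{C_\kappa s}{\log(1/\varepsilon)},$$
*where $C_\kappa$ depends only on $\kappa$.*

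The bound is independent of $N$ and $D$. For small $\delta$ and $\varepsilon$, nearly all core weight therefore joins vertices that are a bounded number of neighborhoods apart.

The main difficulty is that all cascades might drain into a few long channels, leaving most of the complex unconstrained. We exclude this by showing that the merging of channels has a boundary cost that near-critical cascades cannot pay. See Methods section 'Construction of the ring'.

### D. One seed forces a manifold on a homogeneous complex

For a connected rooted multigraph $F$, define the motif density
$$t_F(x)=D^{1-|V(F)|}\sum_{\varphi}\ \prod_{ij\in E(F)}DP(\varphi_i,\varphi_j)\in[0,1],$$
where $\varphi$ ranges over maps $V(F)\to V$ that send the root to $x$. The core is *$m$-homogeneous* if $|t_F(x)-t_F(z)|\le1/m$ for all $x,z$ and all $F$ with at most $m$ edges. For graphs, the first cases say that degrees and triangle counts are nearly constant. No automorphisms are required.

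**Theorem 2.** *Fix $\kappa$, $a\ge0$ and $0<\eta<1$. For every sufficiently small $\varepsilon$ there is an $m$ with the following property. Suppose that the noise is $m$-diffuse, the core is $m$-homogeneous, and some seed with at most $\varepsilon^{-a}D$ vertices activates at least $mD$ vertices at a threshold $T\ge(1-\varepsilon)T_0$.*

*Then $V$ can be mapped into a closed, possibly disconnected, Riemannian manifold $M$ of dimension*
$$1\le n\le a+1,$$
*with sectional curvatures in $[-\eta,\eta]$ and injectivity radius at least $1/\eta$, so that:*

1. *For every vertex $x$, we have $\sum_{z:\ \operatorname{dist}_M(x,z)\le\eta}P(x,z)\ge1-\eta$.*
2. *For some $\nu\le\varepsilon^{-a-1}D$, every ball in $M$ of radius $u\in[\eta,1/\eta]$ contains between $(1-\eta)\nu u^n$ and $(1+\eta)\nu u^n$ vertices.*
3. *Any two vertices at distance at most $1$ are joined by a path of at most $1/\varepsilon$ core edges, each of length at most $\eta$.*

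By property 1, the core simplices at $x$ that reach farther than $\eta$ have total weight at most $\kappa(\kappa+1)\eta T_0$. Properties 2 and 3 say that the short core edges discretize $M$. Thus $X$ is a noisy geometric complex. There is no assumption that degrees are large or, when $\kappa=1$, that the graph has any triangles.

For seeds of neighborhood size, $M$ is a union of circles. This gives a general form of the weakness of long ties [3].

**Corollary.** *For every $\kappa$ and $s$ there are $\varepsilon>0$, $m$ and $C$ with the following property. If all simplices are in the core, the core is $m$-homogeneous, and $T\ge(1-\varepsilon)T_0$, then every seed of size at most $sD$ satisfies $q(t)\le C(t+1)D$ for all $t$.*

### E. Seed size measures dimension

**Theorem 3.** *Fix a closed connected Riemannian manifold $M_0$ of dimension $n\ge1$, the weights $\alpha$, and a noise ratio $\beta\ge0$. There is a $C$ such that, for all small $\varepsilon$ and all $m$, some noisy geometric complex on $M_0$ has the following properties.*

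1. *Its ratio of noise edges to core edges is within $1/m$ of $\beta$, its noise is $m$-diffuse, and its core is $m$-homogeneous.*
2. *A seed of size at most $C\varepsilon^{1-n}D$ activates at least $mD$ vertices at $T=(1-\varepsilon)T_0$.*
3. *If $\eta$ is small in terms of $n$, no manifold of dimension below $n$ satisfies the conclusion of Theorem 2 for this complex.*

Hence, for every non-integer $a$, the dimension $\lfloor a\rfloor+1$ allowed by Theorem 2 is needed.

## III. Discussion

The noisy ring complex was introduced in [1] because it can be analyzed. Theorem 1 shows that it is also essentially forced: neighborhood seeds can spread from most vertices arbitrarily close to $T_0$ only if the core is nearly one-dimensional. On homogeneous complexes, each further dimension costs a factor of about $1/\varepsilon$ in seed size. Since every closed connected manifold occurs, statistical homogeneity allows much more than vertex-transitivity, whose scaling limits under polynomial growth are tori [12].

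Some closeness to $T_0$ is necessary. Take a connected $3$-regular expander, and replace its vertices by equal independent sets and its edges by complete bipartite graphs. Every cluster seed then saturates this graph for $T<1/3$, although it is still an expander. Theorem 2 also needs some form of homogeneity, because one seed says nothing about the parts of a general complex that it does not reach.

The results have limitations. Theorem 1 controls long edges only on average. Theorem 2 uses compactness, so it gives no numerical range for $\varepsilon$, and the required $m$ is very large. We do not prove that activation times converge to distances on $M$. Finally, Lemma 1 relies on simplices being undirected. Quantitative and directed versions would be needed for applications to neuronal data.

## IV. Methods

### A. Counting simplices along a cascade

We prove Lemma 1 by the counting argument of [10]. Charge to each $x\in A\setminus S$ the simplices that contain $x$ and have all other vertices in $E_x$. They lie in $A$ and have total weight greater than $T$. No simplex is charged twice. A core simplex inside $A$ contributes exactly $w_\sigma/T_0$ to $P(A,A)$. This gives (2), and (3) follows by rearranging.

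At most $4|A|/m$ vertices are charged noise of weight greater than $T_0/4$. Every other $x\in A\setminus S$ is charged core weight at least $T_0/2$. Each of these core simplices contributes $w_\sigma/(|\sigma|T_0)$ to $P(x,E_x)$, so $x$ is ordinary. ∎

### B. Construction of the ring

We prove Theorem 1. Put $h=\varepsilon^{-1/3}$. We may assume $s\le h$, since otherwise the bound is trivial.

For each $v$ that has a spreading seed $S_v$, let $A_v$ be its segment of size $\lceil sD/\varepsilon\rceil$. By Lemma 1, $A_v$ has at most $\gamma D/8$ assisted vertices, and every segment $A\subset A_v$ satisfies
$$\partial A\le4sD.\tag{4}$$

*Most vertices are reached by many cascades.* Define
$$\mu(x)=\frac{\#\{v:x\in A_v\}}{D},\qquad W_u=\{\mu\le u\},\qquad\Phi(u)=P(W_u,V\setminus W_u).$$
Then
$$\int_0^\infty\Phi(u)\,du=\sum_{x,z}P(x,z)\big(\mu(z)-\mu(x)\big)_+\le\frac1D\sum_v\partial A_v\le4sN.\tag{5}$$

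Fix $u\in[h,h^2]$. Each $v\in W_h$ that has a seed falls into one of three classes.

- If $|S_v\setminus W_u|>\gamma D/8$, then $P(v,V\setminus W_u)>\gamma/(8s)$. There are at most $8s\Phi(u)/\gamma$ such $v$.
- Since $\sum_v|A_v\cap W_u|\le uDN$, at most $2\varepsilon^{1/3}N$ vertices $v$ have $|A_v\cap W_u|>|A_v|/2$.
- For any other $v$, consider the first $\lceil\gamma D/4\rceil$ ordinary vertices of $A_v\setminus W_u$. Each is preceded by at most $\gamma D/2$ vertices outside $W_u$, so each has $P$-weight at least $\gamma/2$ into $A_v\cap W_u$. Thus $P(A_v\cap W_u,V\setminus W_u)\ge\gamma^2D/8$. The sum of the left side over all $v$ is at most $Du\Phi(u)$. So there are at most $8u\Phi(u)/\gamma^2$ such $v$.

Since $s\le u$, these counts give
$$|W_h|-(\delta+2\varepsilon^{1/3})N\le16u\Phi(u)/\gamma^2.$$
Divide by $u$, integrate over $[h,h^2]$, and use (5). We obtain
$$\frac{|W_h|}N\le\delta+2\varepsilon^{1/3}+\frac{192s}{\gamma^2\log(1/\varepsilon)}.\tag{6}$$

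*Covering by channels.* We cover $V$ greedily. While at least $N/\sqrt h$ vertices outside $W_h$ are uncovered, averaging over $v$ gives an $A_v$ with at least $\sqrt hD$ uncovered vertices. These vertices form the next piece, ordered as in the cascade. The process ends with at most $N/(\sqrt hD)$ pieces and at most $|W_h|+N/\sqrt h$ uncovered vertices. Place the pieces consecutively around the ring, followed by the uncovered vertices.

Every edge that leaves a piece crosses the boundary of a selected $A_v$. Also, $\sum_{x\in A_v}(1-P(x,V))\le\partial A_v$. By (4), the total $P$-weight inside pieces is therefore at least
$$N-|W_h|-(1+12s)N/\sqrt h.$$

By (4) again, the edges of a piece that pass over any one gap have weight at most $4sD$. Summing over gaps gives $\sum P(x,z)\operatorname{dist}(x,z)\le8sDN$, where the sum is over ordered pairs in a common piece. Such pairs at distance more than $\ell D$ have weight at most $8sN/\ell$. Together with (6), this proves the theorem. ∎

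### C. Observables

Methods sections C–G prove Theorem 2. Assume its hypotheses, take $\varepsilon$ small, and put $L=\varepsilon^{-a-1}$. In sections D and E, "bounded" and the positive constants $c$ refer to bounds that depend on $\varepsilon$ and $a$ but not on $X$. We increase $m$ finitely many times.

An *observable* is a function of several vertices obtained from the functions $DP(x_i,x_j)$ by a fixed finite sequence of two operations:

- composition with a continuous function;
- replacement of $F$ by $\sum_zP(x_i,z)F(\dots,z)$.

Each observable is bounded independently of $X$.

**Lemma 2.** *For every one-variable observable $F$ and every $\delta>0$, there is an $m$ such that $\max F-\min F\le\delta$ whenever the core is $m$-homogeneous.*

*Proof.* Consider motif densities with several roots, in which every vertex is connected to a root. They take values in $[0,1]$. They are closed under products and under the second operation, and that operation does not increase the supremum norm. By induction and the Weierstrass theorem, each observable is a limit of linear combinations of them, uniformly over all complexes. The claim is immediate for such combinations. ∎

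Let $Q$ be a polynomial in $P$ with nonnegative coefficients and no constant term. Then $DQ(x,z)$ is an observable, and summation against $Q(x,\cdot)$ preserves observables. If an observable $F$ vanishes whenever $DQ(x,z)\le\theta$, then
$$\frac1D\sum_zF=\sum_zQ(x,z)\,\frac{F}{\max\{DQ(x,z),\theta\}}\tag{7}$$
is also an observable. The same holds if $P$ is first multiplied entrywise by a nonnegative observable.

### D. From one cascade to a pseudometric

In a group, one can average over translates of a set with small boundary, as in [17]. We have no translations. Instead, we describe the set by a bounded sample, as in property testing [18], and average over all samples that describe such sets.

**Lemma 3.** *There is a pseudometric $\rho$ on $V$, equal to one of boundedly many fixed observables, such that for every $x$,*
$$P(x,V)\ge1-4\varepsilon,\qquad\sum_zP(x,z)\rho(x,z)\le500\varepsilon,\qquad\#\{z:\rho(x,z)\le\tfrac12\}\le48LD.$$

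*Proof.* Let $A_0$ be the segment of size $\lceil LD\rceil\le2LD$. By (3), $\partial A_0\le3\varepsilon|A_0|$. Some row sum of $P$ is thus at least $1-3\varepsilon$, and Lemma 2 gives the first claim.

*Step 1: a well-connected subset.* Put $\beta=\varepsilon/|A_0|$. Choose a nonempty $A\subset A_0$ that minimizes $(\partial A+\beta|A|^2)/|A|$. Then $\partial A\le4\varepsilon|A|$. Since $P\le1/D$ and $P(x,x)=0$, we have $|A|\ge\max\{D/2,2\}$. Applying minimality to $B$ and to $A\setminus B$, and adding, gives
$$P(B,A\setminus B)\ge\beta|B||A\setminus B|\qquad(B\subset A).\tag{8}$$
In particular, $P(x,A)\ge p:=\varepsilon/(8L)$ for all $x\in A$.

Fix $v\in A$ and define
$$U_1=\{z\in A:DP(v,z)\ge p/(4L)\},\qquad U_{j+1}=U_j\cup\{z\in A:P(z,U_j)\ge p^2\}.$$
Then $|U_1|\ge pD/2$. By (8), $P(U_j,A\setminus U_j)\ge2p^2|A\setminus U_j|$, so each step adds at least $p^2|A\setminus U_j|$ vertices. Once $|A\setminus U_j|<pD/2$, the next step adds all remaining vertices. Hence $U_t=A$ for a fixed bounded $t$. With $Q=(P+\dots+P^t)/t$, there is a constant $\theta>0$ such that $DQ(v,z)\ge\theta$ for all $z\in A$.

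*Step 2: describing $A$ by a sample.* Put $J=\lceil(\varepsilon\theta)^{-2}\rceil$. A *description* $\omega$ consists of vertices $v,z_1,\dots,z_J$ and numbers $c_1,\dots,c_J\in(\varepsilon/2)\mathbb Z\cap[0,1/\theta]$ with mean at most $8L$. Let $\psi(u)=\min\{(2u-1)_+,1\}$, and set
$$f_\omega(x)=\frac DJ\sum_ic_iP(z_i,x),\qquad g_\omega(x)=\psi\big(f_\omega(x)\big)\,\psi\big(DQ(v,x)/\theta\big).$$
Since $\|f_\omega\|_1\le8LD$, the support of $g_\omega$ has at most $16LD$ vertices. Define
$$\operatorname{mass}(\omega)=\frac{\|g_\omega\|_1}D,\qquad\operatorname{var}(\omega)=\frac1D\sum_{x,z}P(x,z)\big(g_\omega(x)-g_\omega(z)\big)_+,$$
and $\chi=(100\varepsilon\operatorname{mass}-\operatorname{var})_+$. For each choice of the $c_i$, these are observables by (7).

Take $v\in A$. Sample the $z_i$ independently from $Q(v,\cdot)/Q(v,V)$, and first let
$$c_i=\frac{Q(v,V)\,1_A(z_i)}{DQ(v,z_i)}.$$
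Then $\mathbb Ec_i=|A|/D\le2L$ and $\mathbb Ef_\omega(x)=P(x,A)$. The standard deviation of $f_\omega(x)$ is at most $\varepsilon$. Using this on $A$, and using $f_\omega\ge0$ off $A$, we get
$$\mathbb E\|f_\omega-1_A\|_1\le\varepsilon|A|+2\,\partial A\le9\varepsilon|A|.$$
With probability at least $1/4$, this norm is at most $18\varepsilon|A|$ and the $c_i$ have mean at most $8L$. Rounding the $c_i$ down to the grid adds at most $\varepsilon D/2\le\varepsilon|A|$ to the norm. The resulting description satisfies $\|g_\omega-1_A\|_1\le38\varepsilon|A|$. Hence
$$\operatorname{mass}\ge0.9|A|/D,\qquad\operatorname{var}\le80\varepsilon|A|/D,\qquad\chi\ge5\varepsilon.$$

Since $Q(v,V)\ge\theta/2$, the observable
$$W(v)=\sum_{z_i,\,c_i}\chi(\omega)\operatorname{mass}(\omega)\prod_iQ(v,z_i)$$
is at least $c$ on $A$. By Lemma 2, it is at least $c/2$ everywhere.

*Step 3: averaging.* Write
$$\langle F\rangle=\frac1D\sum_\omega\chi(\omega)F(\omega)\prod_iQ(v,z_i),$$
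where $v$ now ranges over $V$. Both $b(x)=\langle g_\omega(x)\rangle$ and $\langle(g_\omega(x)-g_\omega(z))_+\rangle$ are observables, by (7) and the symmetry of $Q$.

The mean $\bar b$ of $b$ equals the mean of $W$, so it is bounded above and away from $0$. Let $b_*$ be the power of two with $b_*\le\bar b<2b_*$. There are boundedly many possibilities for $b_*$. Define
$$\rho(x,z)=\big\langle|g_\omega(x)-g_\omega(z)|\big\rangle/b_*.$$
Since $\operatorname{var}\le100\varepsilon\operatorname{mass}$ wherever $\chi>0$, the mean over $x$ of $\sum_zP(x,z)\rho(x,z)$ is at most $200\varepsilon\bar b/b_*\le400\varepsilon$. Lemma 2 gives the second claim, and also gives $b(x)\ge3b_*/4$ for all $x$.

If $\rho(x,z)\le1/2$, then $\langle\min\{g_\omega(x),g_\omega(z)\}\rangle\ge b(x)/3$. By the support bound, the sum of the left side over all $z$ is at most $16LD\,b(x)$. This proves the third claim. ∎

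### E. Approximate symmetries

Put $\lambda=\varepsilon\log(1/\varepsilon)$ and $R=\lfloor1/(100\lambda)\rfloor$. Fix a vertex $o$.

**Lemma 4.** *There is a graph $H$ on $V$, with distance $d$ and balls $B(x,j)$, such that the following hold for every $x$.*

(a) *$P(x,B(x,1))\ge1-100\varepsilon-500/\log(1/\varepsilon)$, and $|B(x,5R)|\le48LD$.*

(b) *There is a relation between $B(o,R+5)$ and $B(x,R+5)$ that pairs $o$ with $x$, gives a partner to every vertex of $B(o,R)$ and of $B(x,R)$, and changes distances by at most $5$.*

(c) *For $j\le R$, we have $|B(o,j)|\le(1+\varepsilon)|B(x,j+6)|$, and likewise with $o$ and $x$ exchanged.*

(d) *The ends of any edge of $H$ are joined by a path of at most $30$ core edges that belong to $H$.*

*Proof. Step 1: a compact embedding.* We adapt the similarity metric of [16]. Let $K(x,z)=P(x,z)(1-\rho(x,z)/\lambda)_+$. Its row sums are at least $1-4\varepsilon-500\varepsilon/\lambda\ge0.9$. Work in $L^2$ of the counting measure divided by $D$, and set
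$$\Psi_x=D(K^2+K^3)(x,\cdot),\qquad\Gamma(x,z)=(\Psi_x,\Psi_z)=D(K^4+2K^5+K^6)(x,z).$$
Then $\|\Psi_x\|\le2$. Also $\Gamma(x,x)\ge1/(48L)$, by Cauchy–Schwarz and Lemma 3.

Let $U(x)=\{z:\rho(x,z)\le1/3\}$, and let $K'$ be the restriction of $K$ to the $\rho$-ball of radius $1/2$ about $x$. Then $\Psi(U(x))$ lies in the image under $K'$ of a ball of radius $2$. The squared Hilbert–Schmidt norm of $K'$ is at most $48L$, so at most $48L/\zeta^2$ singular values exceed $\zeta$. Thus, for each fixed $\zeta>0$, the set $\Psi(U(x))$ has a $\zeta$-net of bounded size.

Put $\theta_0=\varepsilon/L$. Call $x$ and $z$ *$\zeta$-twins* if $\|\Psi_x-\Psi_z\|\le\zeta$. For $\zeta\le\theta_0$, twins satisfy $\Gamma(x,z)>\theta_0$. By (7),
$$\tau_\zeta(x)=\frac1D\sum_z\big(\zeta^2-\|\Psi_x-\Psi_z\|^2\big)_+$$
is therefore an observable. Since $|U(x)|\ge D/2$, the net bound and the pigeonhole principle give $\tau_\zeta\ge c(\zeta)$ at some vertex. By Lemma 2, $\tau_\zeta\ge c(\zeta)/2$ everywhere. So every vertex has at least a constant multiple of $D$ many $\zeta$-twins.

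*Step 2: threshold graphs.* Let $H_\theta$ join $x$ and $z$ when $\Gamma(x,z)>\theta$, and let $d_\theta$ be its distance. Its edges have $\rho$-length below $6\lambda$, so its ball of radius $5R$ about $x$ lies in $U(x)$.

Let $f=K(x,\cdot)1_{\{\Gamma(x,\cdot)\le\theta\}}$ and $e=\sum_zf(z)$. Since $K^3(x,\cdot)\ge K^2f\ge0$,
$$\frac{\theta e}{2D}\ge\sum_zf(z)K^5(x,z)\ge\sum_z(K^2f)(z)^2\ge\frac{(e/2)^2}{48LD}.$$
Hence $e\le96L\theta$. This proves (a) for $H=H_\theta$ with any $\theta\le\theta_0$.

It also shows that $K$-walks using an edge outside $H_\theta$ contribute at most $(4+2\cdot5+6)\,96L\theta$ to $\Gamma(x,z)$. Indeed, fix the position of that edge, bound one other edge by $1/D$, and sum inward from both ends. With $\Lambda=2000L$, it follows that
$$\Gamma(x,z)>\Lambda\theta\ \Longrightarrow\ x,z\text{ are joined by at most six core edges of }H_\theta.\tag{9}$$

*Step 3: a stable threshold.* Choose a $\theta_0$-net $\mathcal N$ of $U(o)$ in the $\Psi$-metric. The function
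$$\theta\mapsto\sum_{y,z\in\mathcal N}\min\{d_\theta(y,z),5R\}$$
is monotone, integer-valued and bounded. It is therefore constant on one of the first boundedly many intervals $[\theta_0(4\Lambda)^{-i-1},\theta_0(4\Lambda)^{-i}]$. Write that interval as $[\theta/2,2\Lambda\theta]$. Then $\theta/2\ge\theta_1$ for a constant $\theta_1>0$. Set $H=H_\theta$. Twins are adjacent in all these graphs, so
$$d_{2\Lambda\theta}(y,z)\le d_{\theta/2}(y,z)+4\qquad\text{if }y,z\in U(o)\text{ and }d_{\theta/2}(y,z)\le4R.\tag{10}$$

*Step 4: matching samples.* Fix a small constant $\xi<\theta_1$, and put $\zeta=\xi/20$. Let $\Omega(x)$ be the ball of radius $5R$ about $x$ in $H_{\theta_1}$. Let $\pi_x$ be the probability measure proportional to $\sum_{j=1}^{5R}(\Gamma/D)^j(x,\cdot)$.

If each vertex of an $H_{\theta_1}$-path is replaced by a $\zeta$-twin, then $\Gamma\ge\theta_1/2$ at each step. So the $\zeta$-twins of any vertex of $\Omega(x)$ have $\pi_x$-measure at least $c$. By the net bound, a sample $z_1,\dots,z_I$ from $\pi_x$ of fixed bounded size contains a $2\zeta$-twin of every vertex of $\Omega(x)$, with probability at least $0.9$.

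Put $z_0=x$. The matrix $(\Gamma(z_i,z_j))$ lies in a fixed compact cube, and the expectation of any continuous function of it is an observable of $x$. On this cube, finitely many test functions control the Prokhorov distance to any given accuracy. By Lemma 2 and Strassen's coupling theorem [19], we can couple the samples from $o$ and from $x$ so that their matrices agree entrywise within $\zeta$, with probability at least $0.9$.

Choose an outcome in which both samples have the twin property and the matrices agree. Call $y$ and $y'$ *partners* if they are $2\zeta$-twins of corresponding sample points. Then $o$ and $x$ are partners, and every vertex of $\Omega(o)$ and of $\Omega(x)$ has a partner. For partner pairs $(y,y')$ and $(z,z')$,
$$|\Gamma(y,z)-\Gamma(y',z')|\le17\zeta\le\xi.\tag{11}$$

*Step 5: distances.* Suppose $y,z\in B(o,2R)$. By (10), a shortest $H_{2\Lambda\theta}$-path between them stays in $\Omega(o)$. Transferring it by (11) gives
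$$d(y',z')\le d_{\Lambda\theta}(y',z')\le d_{\theta/2}(y,z)+4\le d(y,z)+4.$$
Suppose instead that $y',z'\in B(x,2R)$. A shortest $H$-path between them stays in $\Omega(x)$. Transferring it and using (10) gives
$$d_{\theta/2}(y,z)\le\max\{1,d(y',z')\},\qquad d(y,z)\le d(y',z')+5.$$
These inequalities prove (b). If $z'$ is adjacent to $x$, they also give $d_{\Lambda\theta}(x,z')\le5$. Then (9) proves (d).

*Step 6: volumes.* Let $h(y,z)=(\theta_0^2-\|\Psi_y-\Psi_z\|^2)_+$. By (11), passing to partners changes $h$ by at most $4\xi$. Choose a partner $y'$ for each $y\in B(o,j)$, and a partner $z$ for each $z'\in B(x,j+6)$. The support of $h(y',\cdot)$ lies in $B(x,j+6)$. Summing $h(y',z')$ in the two orders gives
$$|B(o,j)|\min\tau_{\theta_0}\le|B(x,j+6)|\big(\max\tau_{\theta_0}+192L\xi\big).$$
For small $\xi$ and large $m$, this gives (c). The reverse inequality is proved in the same way. ∎

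### F. The scaling limit

Suppose that Theorem 2 fails for some $\kappa,a,\eta$. Then there is a sequence of counterexamples with $\varepsilon\to0$, in which $m$ is as large as we wish in terms of $\varepsilon$. We show that the conclusion holds along a subsequence. All limits in sections F and G are taken along this sequence.

*The component of $o$ is long.* Suppose that the $H$-component of $o$ lies in $B(o,R-10)$. By Lemma 4(b), no two vertices are at distance $R$. So every component has at most $48LD$ vertices.

Consider the segment $A$ of size $\lfloor mD\rfloor$. It has at most $(\varepsilon^{-a}+4)D$ seed or assisted vertices. By Lemma 4(a), the first ordinary vertex in a component is preceded there by at least $\gamma D/2$ of these. Hence
$$|A|\le(\varepsilon^{-a}+4)(1+96L/\gamma)D,$$
which is false for large $m$. So the component of $o$ extends beyond $B(o,R-10)$.

*Choice of scale.* We follow Gromov's method [11]. Fix $b$ with $a+1<b<\lfloor a\rfloor+2$, and put $v(j)=|B(o,j)|/D$. Let $\ell$ minimize $v(j)/j^b$ over the integers $1\le j\le R/\log(1/\varepsilon)$. We have $1/2\le v(j)\le48L$, and the upper end of the range is $\varepsilon^{-1+o(1)}$. The minimum thus tends to $0$, so $\ell\to\infty$. Also $R/\ell\to\infty$.

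By minimality, $v(j)\ge(j/\ell)^bv(\ell)$ for $j\le\ell$. Fix $u\in(0,1/2]$, and consider a $u\ell$-separated subset of any ball $B(x,\ell/2)$. The balls of radius $u\ell/3$ about its points are disjoint. Comparing their sizes by Lemma 4(c), we find that the subset eventually has at most $2(4/u)^b$ points. Since $d$ is a path metric, iteration gives covering bounds for balls of radius any fixed multiple of $\ell$.

By Gromov's compactness theorem, a subsequence of $(V,d/\ell,o)$ converges in the pointed Gromov–Hausdorff sense to a proper geodesic space $(Y,d_Y,y_0)$. This space is unbounded and has Hausdorff dimension at most $b$.

*Charts.* By Lemma 4(b), the same limit is seen from every vertex. So there are maps $\phi_x$ into $Y$ with $\phi_x(x)=y_0$, defined on balls about $x$ whose rescaled radii tend to infinity. They have distortion $o(1)$ and $o(1)$-dense image in the corresponding balls of $Y$, uniformly in $x$.

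If $d(x,x')=O(\ell)$, then by the Arzelà–Ascoli argument the transition between $\phi_x$ and $\phi_{x'}$ converges along a subsequence to an isometry of $Y$. In particular, the isometry group of $Y$ is transitive.

We use the theorem of Montgomery and Zippin [20, §6.3], in the form used in [11]: *if the isometry group of a finite-dimensional, locally compact, connected and locally connected metric space is transitive, then it is a Lie group.* Point stabilizers are compact because $Y$ is proper. So $Y$ is a manifold, and it has a Riemannian metric $g$ that is preserved by all isometries of $d_Y$. Its dimension $n$ is an integer with $1\le n\le b$, and hence $n\le a+1$.

*Measure.* Pass to a subsequence along which $v(u\ell)/v(\ell)$ converges to a monotone function $F(u)$ at its continuity points. The bounds above show that $F$ is positive and finite.

Push forward the counting measure by $\phi_x$, and divide by $v(\ell)D$. By Lemma 4(c), any subsequential limit gives mass $F(u)$ to every $d_Y$-ball of radius $u$, at each continuity point $u$. On a separable metric space, a Borel regular measure whose ball masses are positive, finite and independent of the center is unique up to a scalar [21, Theorem 3.4]. So these measures converge, uniformly in $x$, to $c_0\operatorname{vol}_g$ for one constant $c_0>0$.

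### G. Assembling the manifold

We use the following case of [22, Theorem 1].

*For each $n\ge1$ there are $c_n,C_n>0$ with this property. Let $0<\delta<c_nr$. Suppose that every $r$-ball of a metric space is at pointed Gromov–Hausdorff distance less than $\delta$ from the Euclidean $r$-ball in $\mathbb R^n$. Suppose also that every distance is the total length of a chain whose steps are shorter than $\delta$. Then the space has a $(1+C_n\delta/r,\,C_n\delta)$-quasi-isometry, with $C_n\delta$-dense image, into a complete Riemannian $n$-manifold with $|\mathrm{Sec}|\le C_n\delta/r^3$ and injectivity radius at least $r/2$.*

Transitions between charts subconverge to isometries of $Y$, and these preserve $g$. Hence there is a positive $e=o(1)$ such that
$$\big|d_g(\phi_xy,\phi_xz)-d_g(\phi_{x'}y,\phi_{x'}z)\big|\le e\qquad\text{for all }x\text{ and all }x',y,z\in B(x,3\ell).$$
For $d(y,z)\le\ell$, define
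$$\operatorname{len}(y,z)=\tfrac12\big(d_g(\phi_yy,\phi_yz)+d_g(\phi_zy,\phi_zz)\big)+e.$$
If $y,z\in B(x,3\ell)$, this exceeds $d_g(\phi_xy,\phi_xz)$ by an amount between $0$ and $2e$.

Fix a small $r>0$ such that the $g$-ball of radius $10r$ about $y_0$ lies in the $d_Y$-ball of radius $1/4$. Let $\tilde d$ be the least total length of a chain whose steps have $\operatorname{len}<r^2$. Edges of $H$ have length $o(1)$, so $\tilde d$ is a finite metric on each component of $H$.

By induction on the number of steps, a chain from $x$ of length below $10r$ stays in $B(x,\ell/2)$. Each part of such a chain is at least as long as the $g$-distance between the $\phi_x$-images of its ends. Conversely, we can follow a $g$-geodesic of length $O(r)$ in $O(1/r)$ steps, with total error $o(1)$. Thus $\phi_x$ is an $o(1)$-approximation from the $\tilde d$-ball of radius $2r$ to the $g$-ball of radius $2r$.

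The $g$-ball of radius $r$ is within $O(r^3)$ of the Euclidean ball. So the quoted theorem applies to each component, with $\delta=r^2$. The resulting manifolds are compact because $V$ is finite. Let $M$ be their disjoint union, with all lengths multiplied by $r^{-3/2}$. Then $|\mathrm{Sec}_M|\le C_nr^2$, and the injectivity radius is at least $r^{-1/2}/2$. Distances in $M$ agree with $r^{-3/2}\tilde d$ up to a factor $1+O(r)$ and an additive error $O(r^{1/2})$, and the vertices are $O(r^{1/2})$-dense.

Choose $r$ small in terms of $\eta$ and $Y$, and then go far enough along the sequence.

1. Edges of $H$ have length $O(r^{1/2})+o(1)\le\eta$ in $M$. Lemma 4(a) gives property 1.
2. The vertices in a ball of radius $u\in[\eta,1/\eta]$ lie between two $\tilde d$-balls of radii $r^{3/2}u\,(1\pm O_\eta(r^{1/2}))$. Convergence of the measures gives property 2 with $\nu=c_0\omega_nr^{3n/2}v(\ell)D\le LD$, where $\omega_n$ is the volume of the Euclidean unit ball.
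3. Vertices at distance at most $1$ in $M$ have $\tilde d\le r$, and hence $d\le\ell$. Since $30\ell\le1/\varepsilon$, Lemma 4(d) gives property 3.

This contradicts the choice of the sequence and proves Theorem 2. ∎

### H. Linear growth

We prove the Corollary. Apply Theorem 2 with $a=1/2$ and $\eta=\gamma/2$, taking $\varepsilon\le1/4$ so small that $\varepsilon^{-1/2}\ge s$. If the cascade never reaches $mD$ vertices, there is nothing to prove. Otherwise $M$ is a union of circles.

There is no noise, so the proof of Lemma 1 shows that every activated $x\notin S$ is ordinary. By property 1, either $x$ is within $\eta$ of an earlier non-seed vertex, or at least $\gamma D/2$ seed vertices lie within $\eta$ of $x$. Vertices of the second kind are covered by at most $2s/\gamma$ arcs of radius $2\eta$. At time $t$, all active non-seed vertices therefore lie in at most $2s/\gamma$ arcs of radius $(t+2)\eta$. Property 2 bounds their number by $C(t+1)D$. ∎

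### I. Noisy geometric complexes on a given manifold

We prove Theorem 3. Normalize $M_0$ to have volume $1$, and sample $N$ independent uniform points. Join pairs at distance at most $r$. Join each other pair independently with probability $p=\beta\omega_nr^n$. Take the clique complex, and let the core consist of the simplices that use only edges of the first kind. We let $N\to\infty$ and then $r\to0$. All statements hold with probability tending to one.

*Homogeneity and noise.* By Hoeffding's inequality for U-statistics and a union bound, normalized simplex counts at vertices and edges converge uniformly to the corresponding integrals. After rescaling lengths by $1/r$, the core integrals converge uniformly to their Euclidean values. Hence $D\asymp Nr^n$, the core $k$-degrees are of order $D^k$, and each motif density becomes independent of its root. The ratio of noise degree to core degree tends to $\beta$.

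For $k\ge2$, each vertex lies in $o(D^k)$ noise $k$-simplices. To see this, integrate along a spanning tree that avoids one noise edge; that edge contributes an extra factor $p$.

The centered adjacency matrix of $G(N,p)$ has norm $O(\sqrt N)$. So every $A$ with $|A|\le mD$ spans at most $(p|A|+O(\sqrt N))|A|=o(D)|A|$ noise edges. Each such edge lies in at most $(mD)^{k-1}$ of the $k$-simplices in $A$, and these have weight $O(D^{-k})$. The noise is therefore $m$-diffuse.

*The seed.* Measure lengths in units of $r$, and let $u=c\varepsilon$ for a small constant $c$. Activate the shell between radii $1/u-1$ and $1/u$ about some point. It has $O(\varepsilon^{1-n}D)$ vertices.

Suppose that the shell has grown outward, and let $x$ lie at most $u$ outside it. In Euclidean space, the shell contains every neighbor of $x$ that lies at least $2u$ behind the hyperplane through $x$ normal to the radius.

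Almost every $k$-simplex has exactly one foremost vertex in a given direction. By translation invariance, a fraction $1/(k+1)$ of the core $k$-simplices at $x$ therefore have all other vertices behind this hyperplane. Excluding a slab of width $2u$ loses a fraction $O(u)$. So the exposure of $x$ is at least
$$\big(1-O(u)-o(1)\big)T_0>(1-\varepsilon)T_0.$$
The shell advances by at least $u$ at each step. It reaches $mD$ vertices within a bounded rescaled region, where the Euclidean approximation is valid.

*No smaller dimension.* Suppose that the conclusion of Theorem 2 holds with $\dim M=n'<n$. If two vertices are within $cr$ in $M_0$, for a small constant $c$, then their rows of $P$ overlap in mass at least $3/4$. For $\eta<1/4$, property 1 places them within $2\eta$ in $M$.

Since $|\mathrm{Sec}_M|\le1$ and the injectivity radius is at least $1$, the manifold $M$ has a uniformly nondegenerate triangulation [23]. Its open stars give a cover with diameters at most $1$, multiplicity at most $n'+1$, and Lebesgue number bounded below in terms of $n$.

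For each star, take the vertices whose $3\eta$-balls in $M$ lie inside it, and form the union of their open $cr/2$-balls in $M_0$. For small $\eta$, these unions cover $M_0$ with multiplicity at most $n'+1\le n$. By property 3, their diameters are at most $r/\varepsilon+cr$. For small $r$, this contradicts the fact that $M_0$ has covering dimension $n$. ∎
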